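# The Largest Safe Convex Relaxation of Trajectory-Wise AV@R Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning under uncertainty often requires bounding the probability of violating a constraint at any point of a trajectory. The usual convex surrogate constrains the average value-at-risk (AV@R) of the worst violation over time. We show that the supremum can be moved outside the AV@R if it ranges over stopping times. This gives the largest convex set of continuous adapted constraint processes that contains the usual one and still implies the joint chance constraint. We then quantify the gain for nonlinear diffusions with small noise, assuming that the noise acts directly on a smooth constraint and that the most likely collisions avoid the final time and the switching times of the control. The certified risk level drops by a factor tending to $e$, and is asymptotically exact if the most likely collision is unique. Sampled programs with additional martingale terms approximate the new constraint. Finally, for bounded coefficients, nondegenerate noise, and spherical or planar obstacles, we show that the slack in the usual constraint can instead absorb collisions between the nodes of a fine enough grid.

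## I. Introduction

Safety requirements in robotics concern entire trajectories. If $Y_s\le0$ encodes collision avoidance at time $s$, a planner should satisfy the joint chance constraint $\mathbb P(\sup_sY_s>0)\le\alpha$. This constraint is not convex in $Y$, and its sample approximation is discontinuous. Lew, Bonalli, and Pavone [1] replace it by
$$\operatorname{AV@R}_\alpha\Big(\sup_{s\in[0,T]}Y_s\Big)\le0,\tag{1}$$
which leads to smooth and sparse sampled programs. Constraint (1) has two useful properties:

- it is *safe*, meaning that it implies the joint chance constraint;
- it is *convex* in the process $Y$.

Constraining $\operatorname{AV@R}_\alpha(Y_s)$ at each fixed time is convex but not safe, which is why [1, Remark 2] places the supremum inside the risk function. This has a price. In the drone experiment of [1], the observed collision probability is only about 40–55% of the allowed level. We therefore ask: *must the supremum be inside the AV@R, and how far can (1) be relaxed without losing either property?*

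**Contributions:** We answer both questions by constraining the AV@R at every stopping time.

- First, we prove that this constraint is safe and convex, and that it contains every safe convex relaxation of (1) in the space of continuous adapted processes (Theorem 1).
- Second, we compare it with (1) for a fixed control and small noise (Theorem 2). We assume that at the most likely collisions the constraint is smooth, the noise acts on it directly, and the time is neither $T$ nor a switching time. The smallest certified risk level then improves by a factor tending to $e$. If the most likely collision is unique, no conservatism remains in the limit.
- Third, we approximate the constraint by adding linear terms to the sampled program of [1]. Finite-sample bounds hold for Lipschitz dynamics, bounded Lipschitz constraints, and stepwise-constant controls (Theorem 3).
- Finally, for bounded coefficients, nondegenerate noise, and spherical or planar obstacles, we show that imposing (1) only on a grid with one extra node is safe in continuous time, without padding (Theorem 4). The admissible step size does not depend on $\alpha$ or $T$, and is sharp for planar obstacles.

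## II. Related work

For a single random variable, the AV@R is optimal within standard classes of convex conservative approximations of a chance constraint [3], [4]. These results concern the scalar $\sup_sY_s$ and do not use the fact that $Y$ is revealed over time. Known improvements rescale constraints or scenarios, or solve a sequence of convex programs [5]–[7]. They do not give a single convex relaxation of (1).

Our tools come from optimal stopping. Martingale duality is due to Rogers [8] and Haugh and Kogan [9], and optimization over a martingale basis is studied in [10]. The closest work is by Belomestny and Krätschmer [11], who study the largest AV@R over stopping times for option pricing and derive its dual forms. Miller et al. [12] bound the peak AV@R of a given process by linear programming. The safety of our constraint is a version of the maximal inequality of [13]. The relation between stopping values and running maxima is developed in [14], [15], and the factor $e$ is classical for Brownian motion with constant drift on an infinite horizon. To our knowledge, the maximality property in Theorem 1 and the comparison for nonlinear systems in Theorem 2 are new.

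Continuous-time collision probabilities can also be bounded or approximated with barrier certificates [16], occupation measures [17], set erosion [18], or local crossing estimates [19]. Discrete monitoring is usually corrected by shifting the boundary [20]. Theorem 4 gives conditions under which an AV@R constraint needs no such shift.

## III. Risk functions

Let $W$ be an $n$-dimensional Brownian motion, $(x_0,\xi)$ an independent random vector, and $\mathcal F$ the augmented filtration that they generate. Write $z_+=\max(z,0)$. For $\alpha\in(0,1)$ and integrable $Z$,
$$\operatorname{AV@R}_\alpha(Z)=\min_{t\in\mathbb R}\Big(t+\frac1\alpha\mathbb E(Z-t)_+\Big).\tag{2}$$
This function is monotone, convex, and positively homogeneous. Since $\mathbb E[Z\mid A]\le t+\mathbb E(Z-t)_+/\mathbb P(A)$,
$$\mathbb P(A)\ge\alpha\implies\operatorname{AV@R}_\alpha(Z)\ge\mathbb E[Z\mid A].\tag{3}$$

Let $\mathcal Y$ be the space of continuous adapted real processes on $[0,T]$ with $\mathbb E\|Y\|_\infty<\infty$. Write $Y^*=\sup_sY_s$, and let $\mathcal T$ be the set of $[0,T]$-valued stopping times. We define
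$$R_\alpha(Y)=\sup_{\tau\in\mathcal T}\operatorname{AV@R}_\alpha(Y_\tau).$$
Then
$$\operatorname{AV@R}_\alpha(Y^*)\le0\implies R_\alpha(Y)\le0\implies\mathbb P(Y^*>0)\le\alpha.\tag{4}$$
The first implication follows from $Y_\tau\le Y^*$. For the second, suppose that $\mathbb P(Y^*>\eta)>\alpha$ for some $\eta>0$. Stopping as soon as $Y\ge\eta$ and using (3) gives $R_\alpha(Y)\ge\eta$.

The next lemma is due to [11, Corollaries 3.3 and 3.11] for nonnegative $Y$ and trivial $\mathcal F_0$. The appendix gives a short proof in our setting.

**Lemma 1 (Dual Forms).** *Let $Y\in\mathcal Y$ and $V(t)=\sup_{\tau\in\mathcal T}\mathbb E(Y_\tau-t)_+$. Then*
$$R_\alpha(Y)=\min_{t\in\mathbb R}\big(t+V(t)/\alpha\big).\tag{5}$$
*For every martingale $N$ with $N_0=0$,*
$$V(t)\le\mathbb E\sup_s\big[(Y_s-t)_+-N_s\big].\tag{6}$$
*If $Y$ is bounded, equality holds for some square-integrable $N$ depending on $t$.*

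## IV. Problem formulation

Given a control $u:[0,T]\to U$, the state satisfies
$$dx_u=b(x_u,u,\xi)\,ds+\sigma(x_u,u,\xi)\,dW_s,\qquad x_u(0)=x_0.$$
Constraints are described by $G=\max_{j\le J}G_j$, and we set $Y^u_s=G(x_u(s),\xi)$. We keep the cost and terminal constraint of [1] and change only the risk constraint:
$$\textbf{OCP}:\quad\inf_{u\in\mathcal U}\ \mathbb E\Big[\int_0^T\ell(x_u,u)\,ds+\varphi(x_u(T))\Big]\quad\text{s.t.}\quad R_\alpha(Y^u)\le0,\quad\mathbb E[H(x_u(T))]=0.$$
By (4), every control that is feasible in [1] is feasible for **OCP**, and every feasible control satisfies the joint chance constraint.

**Remark 1 (convexity).** If $b$ and $\sigma$ are affine in $(x,u)$ and the $G_j$ are convex in $x$, then $R_\alpha(Y^u)$ is convex in $u$. For nonlinear dynamics or non-convex safe sets, both (1) and its relaxation may be non-convex in $u$.

## V. Sample average approximation

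Constraint (1) corresponds to the choice $N=0$ in (6). To improve on this choice, fix martingales $N^1,N^2,\dots$ that start at zero and do not depend on $u$. Examples are stochastic integrals of features of a reference trajectory. Let $L$ bound $|G|$. For $(t,\lambda)\in D_K=[-L,L]\times[-K,K]^K$, define
$$g(u,t,\lambda,\omega)=t+\frac1\alpha\sup_{s\in[0,T]}\Big[(Y^u_s(\omega)-t)_+-\sum_{l=1}^K\lambda_lN^l_s(\omega)\Big].$$
Given independent samples $\omega^1,\dots,\omega^M$, set
$$R^K(u)=\min_{D_K}\mathbb E[g(u,t,\lambda,\cdot)],\qquad\widehat R^K_M(u)=\min_{D_K}\frac1M\sum_{i=1}^Mg(u,t,\lambda,\omega^i).$$
The sampled problem replaces $R_\alpha(Y^u)$ by $\widehat R_M^K(u)$ and optimizes jointly over $(u,t,\lambda)$. The case $K=0$ is the method of [1].

## VI. Theoretical analysis

All proofs are in the appendix. We first show that (1) cannot be relaxed any further. Denote the subsets of $\mathcal Y$ defined by the three conditions in (4) by
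$$\mathcal A^{\sup}_\alpha\subseteq\mathcal A^{\rm stop}_\alpha\subseteq\mathcal A^{\rm chance}_\alpha.$$

**Theorem 1 (Largest Safe Convex Relaxation).** *For every $\alpha\in(0,1)$, the set $\mathcal A^{\rm stop}_\alpha$ is convex. Every convex set $\mathcal C$ with $\mathcal A^{\sup}_\alpha\subseteq\mathcal C\subseteq\mathcal A^{\rm chance}_\alpha$ satisfies $\mathcal C\subseteq\mathcal A^{\rm stop}_\alpha$.*

No closedness or law invariance is required of $\mathcal C$. The theorem concerns relaxations of (1) on the whole space $\mathcal Y$. An approximation tailored to one system may still do better on that system.

How much is gained? We compare the collision probability $p=\mathbb P(Y^*>0)$ with the smallest levels that the two constraints certify:
$$\alpha^{\sup}=\inf\{\alpha:\operatorname{AV@R}_\alpha(Y^*)\le0\},\qquad\alpha^{\rm stop}=\inf\{\alpha:R_\alpha(Y)\le0\},$$
where $\inf\emptyset=1$. The first is the buffered failure probability of [21].

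Fix the control, the parameters, and a deterministic $x_0$, and consider $Y_s=G(x^\epsilon(s))$ with
$$dx^\epsilon=b(s,x^\epsilon)\,ds+\sqrt\epsilon\,\sigma(s,x^\epsilon)\,dW_s.$$
For $h\in L^2([0,T],\mathbb R^n)$, let $\phi^h$ solve $\dot\phi=b(s,\phi)+\sigma(s,\phi)h$ from $x_0$. The least disturbance energy that causes a collision is
$$I_*=\inf\big\{\tfrac12\|h\|_{L^2}^2:\ \max_sG(\phi^h(s))\ge0\big\}.$$
The *most likely collisions* form the set
$$\mathcal K=\big\{(s,\phi^h(s)):\ \tfrac12\|h\|^2_{L^2}=I_*,\ G(\phi^h(s))\ge0\big\}.$$
We make the following assumptions.

- **(A1)** The coefficients $b$ and $\sigma$ are bounded, and Lipschitz in $(s,x)$ between finitely many switching times.
- **(A2)** The function $G$ is bounded and Lipschitz, $G<0$ along $\phi^0$, and $I_*<\infty$.
- **(A3)** For each $(s,x)\in\mathcal K$, the time $s$ is neither $T$ nor a switching time, $G$ is $C^2$ near $x$, and $\sigma(s,x)^\top\nabla G(x)\ne0$.

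The appendix shows that $\mathcal K$ is nonempty and compact, and that the function
$$\theta(s,x)=-\frac{2\,\nabla G(x)^\top b(s,x)}{\|\sigma(s,x)^\top\nabla G(x)\|^2}$$
is positive on it. Let $\theta_{\min}$ and $\theta_{\max}$ be its extreme values on $\mathcal K$, and set $\gamma=\theta_{\max}/\theta_{\min}$.

**Theorem 2 (Gain of a Factor $e$).** *Under (A1)–(A3),*
$$\lim_{\epsilon\to0}\frac{\alpha^{\sup}_\epsilon}{\alpha^{\rm stop}_\epsilon}=e,\qquad1\le\limsup_{\epsilon\to0}\frac{\alpha_\epsilon^{\rm stop}}{p_\epsilon}\le\Sigma(\gamma):=\frac{(\gamma-1)\,\gamma^{1/(\gamma-1)}}{e\log\gamma},$$
*where $\Sigma(1)=1$. In particular, if $\mathcal K$ is a single point, then $\alpha^{\rm stop}_\epsilon/p_\epsilon\to1$ and $\alpha^{\sup}_\epsilon/p_\epsilon\to e$.*

The gain does not depend on the dimension, the dynamics, or the obstacle shape. The remaining loss grows slowly with $\gamma$: $\Sigma(2)\approx1.06$ and $\Sigma(10)\approx1.86$.

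**Remark 2 (scope).** Assumption (A3) excludes position constraints when the noise enters only through velocities, as in the drone and driving examples of [1]. Theorem 1 covers such systems, but we claim no factor $e$ for them.

To analyze the sampled problem, we use assumptions like those of [1].

- **(B1)** The functions $b,\sigma,G$ are continuous, and Lipschitz in $(x,u)$ uniformly in $\xi$. Moreover, $|G|\le L$.
- **(B2)** The set $\mathcal U$ consists of stepwise-constant controls with $S$ steps and values in a compact set $U\subset\mathbb R^m$.
- **(B3)** Each martingale $N^l$ is bounded.

**Theorem 3 (Approximation and Finite-Sample Bound).** *Under (B1)–(B3), the following hold.*

1. *For all $K$ and $u\in\mathcal U$, $R_\alpha(Y^u)\le R^K(u)\le\operatorname{AV@R}_\alpha((Y^u)^*)$.*
2. *If the span of the $N^l$ is dense in the square-integrable martingales starting at zero, then $R^K(u)\to R_\alpha(Y^u)$ uniformly on $\mathcal U$.*
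3. *There is a constant $C_K$, depending on the problem data and on $N^1,\dots,N^K$, with the following property. If $\eta>0$, $\beta\in(0,1)$, and $M\ge C_K\eta^{-2}(1+\log(1/\beta))$, then $\sup_{\mathcal U}|\widehat R^K_M-R^K|\le\eta$ with probability at least $1-\beta$.*

On that event, every control with $\widehat R_M^K(u)\le-\eta$ satisfies the joint chance constraint. This conclusion holds however poorly the martingales are chosen.

## VII. Numerical resolution

**Smooth reformulation:** Let $\Delta=T/S$. Write $x^i_k$ and $N^i_k\in\mathbb R^K$ for the values of sample $i$ at time $k\Delta$. With auxiliary variables $y_i$, the discretized constraint is
$$\begin{cases}M\alpha t+\sum_{i=1}^My_i\le0,\\[1mm]-\lambda^\top N^i_k\le y_i&\forall i,k,\\[1mm]G_j(x^i_k,\xi^i)-t-\lambda^\top N^i_k\le y_i&\forall i,j,k.\end{cases}\tag{7}$$
Compared with [1], this adds $K$ variables, which enter linearly, and about $MS$ linear inequalities. The vectors $N^i_k$ can be computed in advance.

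**Collisions between nodes:** Program (7) monitors the constraints at the nodes only. If one keeps $\lambda=0$, the slack in (1) can instead cover collisions between nodes. We assume the following.

- **(C1)** On $[0,T+\Delta]$, $dx=b_s\,ds+\sigma_s\,dW_s$ with progressively measurable coefficients satisfying $\|b_s\|\le\bar b$, $\sigma_s\sigma_s^\top\succeq\nu^2I$, and $\operatorname{tr}(\sigma_s\sigma_s^\top)\le\bar\sigma^2$, where $\nu>0$.
- **(C2)** Each $-G_j(\cdot,\xi)$ is the signed distance to a half-space or to a ball of radius at least $r$. We take $r=\infty$ if there are no balls. The variable $G(x_0,\xi)$ is integrable and almost surely nonzero.

Set $\kappa=\bar b\sqrt\Delta/\nu$ and $\Psi(z)=\mathbb E(\mathsf g-z)_+$, where $\mathsf g$ is standard normal. Let $\kappa_*\approx0.276$ solve $\Psi(\kappa_*)=\kappa_*$.

**Theorem 4 (Safety Without Padding).** *Assume (C1), (C2), and*
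$$\nu\sqrt\Delta\,\big(\Psi(\kappa)-\kappa\big)>\big(3\bar\sigma^2\Delta+5\bar b^2\Delta^2\big)/r.\tag{8}$$
*Then, for every $\alpha\in(0,1)$,*
$$\operatorname{AV@R}_\alpha\Big(\max_{0\le k\le S+1}G(x(k\Delta),\xi)\Big)\le0\implies\mathbb P\Big(\sup_{s\le T}G(x(s),\xi)>0\Big)\le\alpha.\tag{9}$$
*For $r=\infty$, condition (8) reads $\kappa<\kappa_*$, and $\kappa_*$ cannot be replaced by a larger constant.*

*Implication (9) also holds for second-order systems, provided that (C2) holds with $r=\infty$, the velocity $\dot x$ satisfies (C1) in place of $x$, $\dot x(0)$ is integrable, and $\kappa\le0.42$.*

Condition (8) holds for all small $\Delta$ and does not involve $\alpha$, $T$, or the number of obstacles. The theorem addresses monitoring error only. Sampling and integration errors must be accounted for separately.

## VIII. Applications and results

We give two examples that can be solved in closed form.

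**1) Passing a spherical obstacle.** Let $dx=v\,ds+\sqrt\epsilon\,dW_s$ with $v\ne0$, and let $G(x)=\max(r-\|x-o\|,-1)$. Suppose that the ball does not meet the ray from $x_0$ in the direction $v$.

Reaching $y$ at time $s$ requires energy $\|y-x_0-sv\|^2/(2s)$. This is smallest at $s=\|y-x_0\|/\|v\|$, where it equals $\|v\|\|y-x_0\|-v^\top(y-x_0)$. This convex function of $y$ vanishes on the ray and is positive on the ball. Its minimizers over the ball therefore form a convex subset of the sphere, that is, a single point $y_*$.

If $T>\|y_*-x_0\|/\|v\|$, Theorem 2 applies with $\gamma=1$. As $\epsilon\to0$, constraint (1) allows only 37% of the risk budget to be used, whereas **OCP** allows all of it.

**2) Multiplicative noise.** Outside the small-noise regime, the gain can be arbitrarily large. Let $dx=-cx\,ds+\sigma x\,dW_s$ with $c\ge0$ and $\sigma>0$, and let $G(x)=x-1$. We maximize the initial state $z\in(0,1)$.

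With $k=1+2c/\sigma^2$, the process $x^k$ is a martingale tending to zero. Hence $\mathbb P(\sup_{s\ge0}x(s)>y)=(z/y)^k$ for $y\ge z$. As $T\to\infty$, the largest feasible $z$ tends to $\alpha^{1/k}$ under the chance constraint, and to $(1-1/k)\alpha^{1/k}$ under (1). The latter limit is zero when $c=0$.

Now use the single martingale $N=(x/z)^k-1$, which does not depend on $z$. With $t=-1/k$ and $\lambda=z^k/k$,
$$(x-1-t)_+-\lambda N\le x^k/k-\lambda N=z^k/k$$
on every path. By Lemma 1, $z=\alpha^{1/k}$ satisfies $R_\alpha(Y)\le0$ for every $T$. One extra variable thus recovers the infinite-horizon chance-constrained optimum. The underlying calculation is that of a perpetual American call [15].

## IX. Conclusion

Trajectory-wise safety does not require a supremum inside the AV@R. Stopping times give the largest safe convex relaxation on the space of continuous adapted processes. Under (A1)–(A3), this relaxation gains a factor $e$ in the small-noise limit.

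Several questions remain. We have not quantified the gain for second-order systems or for collisions at the final time. We also have no rate of convergence in the number of martingales, and have not tested (7) numerically.

## Appendix

### A. Proofs of Lemma 1 and of Theorem 1

Fix $Y\in\mathcal Y$. Call $(\tau,A)$ *admissible* if $\tau$ is a stopping time with values in $[\delta,T-\delta]$ for some $\delta>0$, and $A\in\mathcal F_\tau$. Let $\Gamma\subset\mathbb R^2$ be the closure of the set of points $(\mathbb P(A),\mathbb E[Y_\tau\mathbf 1_A])$ over admissible pairs.

The set $\Gamma$ is compact, and we claim that it is convex. Take admissible pairs $(\tau_1,A_1)$ and $(\tau_2,A_2)$, and let $w\in(0,1)$. Let $B_k$ be an event of probability $w$ determined by the increment of $W$ on $[2^{-k-1}T,2^{-k}T]$. The variables $\mathbf 1_{B_k}-w$ are bounded and orthogonal. Hence $\mathbb E[X\mathbf 1_{B_k}]\to w\mathbb E X$ for $X\in L^2$, and by density for $X\in L^1$.

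For large $k$, the pair equal to $(\tau_1,A_1)$ on $B_k$ and to $(\tau_2,A_2)$ on $B_k^c$ is admissible. Its point converges to the required convex combination, which proves the claim.

Consequently, $f(m)=\max\{y:(m,y)\in\Gamma\}$ is finite and concave on $[0,1]$, and continuous on $(0,1)$.

*Proof of Lemma 1.* Clipping $\tau\in\mathcal T$ to $[\delta,T-\delta]$ changes $Y_\tau$ by $o(1)$ in $L^1$ as $\delta\to0$. Also, $\mathbb E(Y_\tau-t)_+=\max_{A\in\mathcal F_\tau}\mathbb E[(Y_\tau-t)\mathbf 1_A]$. Thus $V(t)=\max_m(f(m)-tm)$. Taking $t$ to be a supergradient of $f$ at $\alpha$ gives
$$\alpha R_\alpha(Y)\le\min_t\big(\alpha t+V(t)\big)=f(\alpha).$$
Conversely, (3) gives $f(m)\le mR_\alpha(Y)$ for $m>\alpha$. Letting $m\downarrow\alpha$ yields $f(\alpha)=\alpha R_\alpha(Y)$ and (5).

Inequality (6) follows from $\mathbb E N_\tau=0$. If $Y$ is bounded, the Snell envelope $Q$ of $(Y-t)_+$ is a bounded supermartingale. The martingale $N$ in its Doob–Meyer decomposition, normalized by $N_0=0$, is therefore square-integrable. Since $(Y-t)_+-N\le Q-N\le Q_0$ and $\mathbb E Q_0=V(t)$, equality holds. ∎

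*Proof of Theorem 1.* The function $R_\alpha$ is a supremum of convex functions, so $\mathcal A^{\rm stop}_\alpha$ is convex. Suppose that $Y\in\mathcal C$ and $R_\alpha(Y)>0$. We construct a process satisfying (1) whose average with $Y$ is unsafe.

Set $\eta=f(\alpha)/5>0$, and choose $C>0$ with $\mathbb E(\|Y\|_\infty-C)_+\le\eta$. By continuity of $f$, there is an admissible pair with
$$\alpha<\mathbb P(A)\le\alpha+\eta/C,\qquad\mathbb E[Y_\tau\mathbf 1_A]\ge4\eta.$$
Let $Z=\max(\eta-Y_\tau,-C)$ on $A$, and $Z=-C$ elsewhere. On $A$ we have $Z\le\eta-Y_\tau+(Y_\tau-C)_+$, so $\mathbb E[Z\mathbf 1_A]\le-2\eta$. Choosing $t=-C$ in (2) gives
$$\alpha\operatorname{AV@R}_\alpha(Z)\le C(\mathbb P(A)-\alpha)+\mathbb E[Z\mathbf 1_A]\le-\eta.$$
For small $d>0$, define
$$Y'_s=-C+(Z+C)\min\big(1,(s-\tau)_+/d\big).$$
This process is continuous and adapted, since $Z$ is $\mathcal F_\tau$-measurable. Its supremum is $Z$, so $Y'\in\mathcal A_\alpha^{\sup}\subseteq\mathcal C$. On $A$,
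$$Y_{\tau+d}+Y'_{\tau+d}\ge\eta+Y_{\tau+d}-Y_\tau.$$
By path continuity, the left side is positive with probability greater than $\alpha$ when $d$ is small. Thus $(Y+Y')/2$ belongs to $\mathcal C$ but not to $\mathcal A^{\rm chance}_\alpha$, a contradiction. ∎

### B. Proof of Theorem 2

We use the Freidlin–Wentzell theorem [22, Theorem 5.6.7]. The function $I(\phi)=\min\{\frac12\|h\|_{L^2}^2:\phi^h=\phi\}$, with $\min\emptyset=\infty$, has compact sublevel sets in the uniform topology. For closed sets $F$ and open sets $O$ of paths,
$$\limsup_{\epsilon\to0}\epsilon\log\mathbb P(x^\epsilon\in F)\le-\inf_FI,\qquad\liminf_{\epsilon\to0}\epsilon\log\mathbb P(x^\epsilon\in O)\ge-\inf_OI.$$
The cited result assumes bounded, Lipschitz, autonomous coefficients. To reduce (A1) to that case, make a deterministic time change with speed $w^2$, where $w$ is Lipschitz and vanishes exactly at the switches, and append time to the state. The new coefficients $w^2b$ and $w\sigma$ are Lipschitz, and the energy is unchanged.

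Compactness of the sublevel sets and (A2) show that $I_*>0$ and that $\mathcal K$ is nonempty and compact. Below, $q_\epsilon$ denotes a quantity of the form $Ce^{-c/\epsilon}$, with positive constants that may change from line to line.

**Lemma 2 (Most Likely Collisions).** *At each $(s,x)\in\mathcal K$, we have $G(x)=0$ and $\theta(s,x)>0$. The noise-free trajectory from $(s,x)$ satisfies $G<0$ on $(s,T]$. Moreover, $\epsilon\log p_\epsilon\to-I_*$.*

*Proof.* Let $h$ be a minimizer with $\phi^h(s)=x$. It vanishes after $s$, since otherwise truncation would reduce its energy. By Gronwall's inequality, $\|\phi^{(1-\lambda)h}-\phi^h\|_\infty\le C\lambda$. If $G(x)>0$, then $(1-\lambda)h$ would cause a cheaper collision for small $\lambda$. Hence $G(x)=0$.

Write $\mu=-\nabla G^\top b$ and $v=\sigma^\top\nabla G$ at $(s,x)$. Consider $h'=(1-\lambda)h+\eta v\mathbf 1_{[s,s+d]}$. For $\eta$ in a bounded range and small $\lambda,d\ge0$,
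$$G(\phi^{h'}(s+d))\ge(\eta\|v\|^2-\mu)d-C(\lambda+d^2),\qquad\tfrac12\|h'\|_{L^2}^2=(1-\lambda)^2I_*+\tfrac12\eta^2\|v\|^2d.$$
Suppose that $\mu\le0$. Fix a small $\eta\in(0,I_*/C)$ and take $\lambda=\eta\|v\|^2d/(2C)$. For small $d$, this gives a collision with energy below $I_*$. Hence $\mu>0$.

After time $s$, the path $\phi^h$ is noise-free and satisfies $G\le0$. A later zero of $G$ would belong to $\mathcal K$, so $G\circ\phi^h$ would have negative derivative there. It would then be positive just before, which is impossible.

Finally, take $\lambda=0$, fix $\eta>\mu/\|v\|^2$, and let $d\to0$. This gives paths that enter $\{G>0\}$ with energies tending to $I_*$. The large deviation bounds yield the last claim. ∎

The next lemma compares the rescaled process near $\mathcal K$ with a Brownian motion with negative drift.

**Lemma 3 (Local Estimates).** *Let $\delta\in(0,\frac12)$. There is an open neighborhood $\mathcal O$ of $\mathcal K$, on which $(1-\delta)\theta_{\min}\le\theta\le(1+\delta)\theta_{\max}$, such that the following holds for small $\epsilon$, uniformly over stopping times $\rho$. On the event $(\rho,x^\epsilon(\rho))\in\mathcal O$, set*
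$$\Theta=\theta(\rho,x^\epsilon(\rho)),\qquad\Theta_\pm=(1\pm\delta)\Theta,\qquad X_s=(Y_s-Y_\rho)/\epsilon\quad(s\in[\rho,T]).$$
*Let the subscript $\rho$ denote conditioning on $\mathcal F_\rho$. For all stopping times $\tau\in[\rho,T]$ and all $\mathcal F_\rho$-measurable $y\ge0$,*
$$\mathbb E_\rho X^*\le\frac1{\Theta_-}+q_\epsilon,\qquad\mathbb E_\rho(X_\tau)_+\le\frac1{e\Theta_-}+q_\epsilon,\tag{10}$$
$$\mathbb P_\rho(X^*\ge y)\ge e^{-\Theta_+y}-q_\epsilon.\tag{11}$$

*Proof.* Choose a compact neighborhood $\mathcal K'$ of $\mathcal K$ on which the conditions in (A3) hold and $\theta>0$. By Lemma 2 and compactness, we can choose $d>0$, and then $c>0$, $\mathcal O$, and a tube radius, with the following properties. For $(s,x)\in\mathcal O$, every path in the tube around the noise-free trajectory from $(s,x)$

- stays in $\mathcal K'$ on $[s,s+d]$, with $\theta$ within a factor $1\pm\delta/2$ of $\theta(s,x)$;
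- satisfies $G\le G(x)-c$ on $[s+d,T]$.

Let $E$ be the event that $x^\epsilon$ leaves the tube started at time $\rho$. Since $\sigma$ is bounded, Gronwall's inequality and the exponential martingale inequality give $\mathbb P_\rho(E)\le q_\epsilon$. Let $\zeta$ be the minimum of the exit time and $\rho+d$.

By Itô's formula, the drift of $e^{kX}$ on $[\rho,\zeta]$ is
$$\frac{k}{2\epsilon}e^{kX}\Big(\|\sigma^\top\nabla G\|^2(k-\theta)+O(\epsilon)\Big).$$
For small $\epsilon$, the process $e^{\Theta_-X}$ stopped at $\zeta$ is therefore a supermartingale, and $e^{\Theta_+X}$ stopped at $\zeta$ is a submartingale.

Outside $E$, we have $X\le-c/\epsilon$ on $[\zeta,T]$. Also, $X\le2\|G\|_\infty/\epsilon$ always. Up to $q_\epsilon$, we may thus prove (10) for $X$ stopped at $\zeta$. The first bound follows by integrating the maximal inequality $\mathbb P_\rho(\sup_{s\le\zeta}X_s\ge y)\le e^{-\Theta_-y}$. The second follows from optional stopping and $z_+\le e^{kz}/(ek)$.

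For (11), let $\tau_y$ be the hitting time of $y$. Then
$$1\le\mathbb E_\rho e^{\Theta_+X_{\tau_y\wedge\zeta}}\le e^{\Theta_+y}\big(\mathbb P_\rho(\tau_y\le\zeta)+\mathbb P_\rho(E)\big)+e^{-\Theta_+c/\epsilon},$$
and we divide by $e^{\Theta_+y}$. ∎

*Proof of Theorem 2.* Set $\bar V(t)=\mathbb E(Y^*-t)_+$. For small $\epsilon$ we have $p_\epsilon>0$, so $\bar V(0)\ge V(0)>0$. By (2) and (5),
$$\alpha^{\sup}_\epsilon=1\wedge\inf_{t<0}\frac{\bar V(t)}{|t|},\qquad\alpha^{\rm stop}_\epsilon=1\wedge\inf_{t<0}\frac{V(t)}{|t|}.\tag{12}$$
Fix $\delta$ and $\mathcal O$ as in Lemma 3.

*Step 1: localization.* For $0<t_0<|G(x_0)|$, let $F$ be the closed set of paths that visit $\{G\ge-t_0\}$ at a time-state pair outside $\mathcal O$. For small $t_0$, we have $\inf_FI>I_*$. Otherwise, letting $t_0\to0$ and using compactness would produce a point of $\mathcal K$ outside $\mathcal O$. Fix such a $t_0$. Then $\mathbb P(x^\epsilon\in F)\le q_\epsilon p_\epsilon$.

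For $t\in[-t_0,0)$, let $\rho$ be the first time that $Y=t$, and set $B_t=\{\rho\le T,\ (\rho,x^\epsilon(\rho))\in\mathcal O\}$. Uniformly in $t$,
$$\mathbb P(B_t)\ge(1-q_\epsilon)p_\epsilon,\qquad\mathbb P(\{\rho\le T\}\setminus B_t)\le q_\epsilon\mathbb P(B_t).$$

*Step 2: thresholds near zero.* Integrating (11) over $y\in[0,1/\epsilon]$ gives $\mathbb E_\rho X^*\ge1/\Theta_+-q_\epsilon$. Stopping when $X$ reaches $1/\Theta_+$ gives $\mathbb E_\rho(X_\tau)_+\ge1/(e\Theta_+)-q_\epsilon$. Since $(Y-t)_+$ vanishes before $\rho$, these bounds and (10) imply
$$\bar V(t)=(1+O(\delta))\,\epsilon\,\mathbb E[\Theta^{-1}\mathbf 1_{B_t}],\qquad V(t)=(1+O(\delta))\,\frac\epsilon e\,\mathbb E[\Theta^{-1}\mathbf 1_{B_t}]\tag{13}$$
for small $\epsilon$, uniformly in $t\in[-t_0,0)$.

*Step 3: comparison with $p_\epsilon$.* Let $a=(\theta_{\max}-\theta_{\min})/\log\gamma$, with $a=\theta_{\min}$ if $\gamma=1$. Take $t=-\epsilon/a$. Letting $y\downarrow1/a$ in (11) gives
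$$p_\epsilon\ge(1-O(\delta))\,\mathbb E[e^{-\Theta/a}\mathbf 1_{B_t}].$$
The convex function $\theta\mapsto(a/\theta)e^{\theta/a-1}$ equals $\Sigma(\gamma)$ at both $\theta_{\min}$ and $\theta_{\max}$. By (13),
$$V(t)/|t|\le(1+O(\delta))\,\Sigma(\gamma)\,p_\epsilon.\tag{14}$$
In particular, both infima in (12) are $O(p_\epsilon)$.

*Step 4: other thresholds.* For $t<-t_0$, stopping at the level $-t_0/2$ gives
$$\bar V(t)/|t|\ge V(t)/|t|\ge\tfrac12\mathbb P(Y^*>-t_0/2).$$
For a minimizer $h$ and small $\lambda>0$, the path $\phi^{(1-\lambda)h}$ exceeds this level with energy below $I_*$. The right side is therefore exponentially larger than $p_\epsilon$, and both infima in (12) can be restricted to $[-t_0,0)$.

Now (13) gives $\alpha^{\sup}_\epsilon/\alpha_\epsilon^{\rm stop}=e(1+O(\delta))$. Inequalities (4) and (14) give $1\le\alpha^{\rm stop}_\epsilon/p_\epsilon\le(1+O(\delta))\Sigma(\gamma)$. Let $\epsilon\to0$ and then $\delta\to0$. ∎

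### C. Proof of Theorem 3

Since $|G|\le L$, the minima in (2) and (5) are attained in $[-L,L]$. The first claim follows from (6) and from the choice $\lambda=0$.

For the second claim, fix $u$, a minimizer $t$ in (5), and a martingale attaining equality in (6). By Doob's inequality, a finite combination of the $N^l$ approximates this martingale in expected supremum norm. Its coefficients lie in $[-K,K]^K$ for large $K$, which gives pointwise convergence.

The Burkholder–Davis–Gundy and Gronwall inequalities give
$$\mathbb E\|x_u-x_v\|_\infty^k\le C(k)\|u-v\|^k\qquad(k\ge2).\tag{15}$$
The functions $R^K$ are thus Lipschitz in $u$, uniformly in $K$. Their convergence on the compact set $\mathcal U$ is therefore uniform.

For the third claim, we use [2, Corollary 3.7]. It applies to a bounded random function on a compact subset of a Euclidean space that is Hölder continuous with a square-integrable constant. It states that $M\ge C\eta^{-2}(1+\log(1/\beta))$ samples give uniform error at most $\eta$ with probability at least $1-\beta$. By (15), Kolmogorov's continuity theorem, and (B3), a version of $g$ satisfies these hypotheses on $\mathcal U\times D_K$. Minimizing over $D_K$ preserves the error bound. ∎

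### D. Proof of Theorem 4

We first record a Gaussian comparison. Let $\Xi$ be the terminal value of a continuous square-integrable martingale that starts at zero and has total quadratic variation at least $w>0$. Stopping it when its variation reaches $w$ gives a centered normal variable of variance $w$. By Jensen's inequality,
$$\mathbb E(\Xi-c)_+\ge\sqrt w\,\Psi(c/\sqrt w).\tag{16}$$
The same holds conditionally on the initial σ-field.

Let $Z$ be the maximum over nodes in (9). Let $\rho$ be the first time that $G(x(s),\xi)\ge0$, and set $A=\{\rho\le T\}$. It suffices to show that $\mathbb E_\rho Z>0$ on $A$, because $\mathbb P(A)\ge\alpha$ then gives $\operatorname{AV@R}_\alpha(Z)>0$ by (3).

If $\rho=0$, then $Z\ge G(x_0,\xi)>0$. Otherwise, $y=x(\rho)$ lies on the boundary of an obstacle. Let $\mathsf n$ be the unit normal pointing into that obstacle. By (C2),
$$G(x,\xi)\ge\mathsf n^\top(x-y)-\|x-y\|^2/(2r)\qquad\text{for all }x.\tag{17}$$
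Set $X_s=\mathsf n^\top(x(s)-y)$. Let $s_1$ be the first node at or after $\rho$, and let $s_2=s_1+\Delta$.

*First-order systems.* By (C1) and (16),
$$\mathbb E_\rho\max(X_{s_1},X_{s_2})=\mathbb E_\rho X_{s_1}+\mathbb E_\rho(X_{s_2}-X_{s_1})_+\ge\nu\sqrt\Delta\,(\Psi(\kappa)-\kappa).$$
Also, $\mathbb E_\rho\|x(s_i)-y\|^2\le2\bar b^2(i\Delta)^2+2\bar\sigma^2i\Delta$ for $i=1,2$. Summing these two bounds and using (17) and (8) gives $\mathbb E_\rho Z>0$.

*Second-order systems.* Since $X<0$ before $\rho$, we have $\dot X_\rho\ge0$. Write $s_1-\rho=a\Delta$ with $a\in[0,1]$. Then $\mathbb E_\rho X_{s_1}\ge-\bar ba^2\Delta^2/2$, and
$$X_{s_2}-X_{s_1}\ge\int_\rho^{s_2}\min(\Delta,s_2-s)\,d\dot X_s.$$
The weight has integral $(a+\frac12)\Delta^2$, and its square has integral $(a+\frac13)\Delta^3$. By (16),
$$\frac{\mathbb E_\rho Z}{\nu\Delta^{3/2}\sqrt{a+1/3}}\ge\Psi\Big(\frac{\kappa(a+1/2)}{\sqrt{a+1/3}}\Big)-\frac{\kappa a^2}{2\sqrt{a+1/3}}.$$
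The right side is nonincreasing in both $a$ and $\kappa$. At $a=1$ and $\kappa=0.42$, its first term exceeds $0.183$ and its second is below $0.182$. Hence $\mathbb E_\rho Z>0$.

*Sharpness.* Fix $\alpha$ and $\kappa>\kappa_*$. Take $n=1$, $G(x)=x$, and $\Delta=\nu=T=1$. Let $D=\max(W_1-\kappa,W_2-2\kappa)$, so that $\mathbb E D=\Psi(\kappa)-\kappa<0$.

Start at $x_0=-C$. Use zero drift and a large constant volatility until time $d$ or until the first exit from $(-C',\eta)$, whichever comes first. Afterwards, use drift $-\kappa$ and unit volatility. Here $\eta>0$, and $C'$ is chosen so that $(C'-C)/(C'+\eta)=\alpha'>\alpha$. For large enough initial volatility, the process reaches $\eta$ by time $d$ with probability greater than $\alpha$. It therefore violates the chance constraint.

Let the initial volatility tend to infinity, and then let $d,\eta\downarrow0$ and $\alpha'\downarrow\alpha$. The choice $t=-C$ in (2) gives
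$$\limsup\operatorname{AV@R}_\alpha(Z)\le\mathbb E\max(D,-C)+\frac{1-\alpha}\alpha\,\mathbb E\Big(D-\frac{\alpha C}{1-\alpha}\Big)_+.$$
The right side tends to $\mathbb E D<0$ as $C\to\infty$. For suitable finite parameters, the constraint on the nodes thus holds, and (9) fails. ∎
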